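# UNCONDITIONALLY CONVERGENT VOLUMETRIC OPTIMAL TRANSPORTATION BY FAST FOURIER TRANSFORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constant coefficient iterations for the Monge-Ampère equation compute optimal transportation maps on very large grids by FFT. Their convergence proofs, however, require a good initial guess or unverified convexity properties of the iterates. We give an FFT solver, SQRT-OT, that requires neither. It rests on three ideas: first, the Hessian and its cofactor matrix are treated as independent unknowns; second, a pointwise matrix square root recovers both from their difference; and third, the iterates are compared with a truncation of the Brenier potential, which need not be regular itself. We prove that the fully discrete algorithm, started from zero, converges to the Brenier map in every dimension, for every compactly supported source density and every convex target carrying a smooth log-concave density. The error is algebraic for sources of bounded variation. On the cube, convergence is linear with a mesh-independent rate for positive Hölder densities. For positive voxel images of arbitrary contrast, $O(h^{-\varepsilon})$ iterations on a grid of spacing $h$ give an $H^2$ error of $O(h^{1/2-\varepsilon})$.

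## 1 INTRODUCTION

For the quadratic cost, the optimal transportation (OT) map is the gradient of a convex solution of a Monge-Ampère equation (Brenier, 1991). On a volumetric grid one would like to solve this equation using only pointwise operations and constant coefficient elliptic solves, which the FFT performs in nearly linear time.

The FFT-OT algorithm of *Volumetric Optimal Transportation by Fast Fourier Transform*, cited below as [VOT], does so by averaging the coefficients of the linearized equation. That paper states a linear convergence theorem for a positive Hölder source and the uniform target on a cube. Its argument uses uniform ellipticity at the iterates, which is established there only along the exact continuity path, and its constants depend on the mesh. It lists discontinuous densities as a limitation, leaves other targets untreated, and reports that the planar fixed point method of Lei & Gu (2021) does not extend to three dimensions.

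This leaves a basic question. Can an iteration of this type be guaranteed to find the OT map, and can it be fast on discontinuous data? We answer both parts affirmatively. The proposed method has the following properties:

(i) It converges for every source density. The density may be unbounded or discontinuous, and its support may be nonconvex or disconnected, so the OT map itself may be discontinuous.

(ii) The target may be any convex body.

(iii) It has no step length, and no relation between the mesh size and the number of iterations is needed.

(iv) Under the hypotheses of [VOT] it converges linearly, at a rate independent of the mesh, down to the discretization error.

(v) For positive voxel images its total work is almost linear in the number of grid points.

There are also limitations. The target density must be log-concave, the exponent in the general error bound is small, and the results are theoretical: we report no experiments.

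The iteration is a Douglas-Rachford splitting, and its ingredients are classical. The contribution is the convergence theory. Standard splitting theorems give no bound uniform in the mesh here, because for rough data the continuous problem need not have a solution in the Hilbert space where the iteration runs. Appendix A discusses related work and credits the ideas used.

## 2 OPTIMAL TRANSPORTATION THEORY

**Source and Target Measures.** Let $d\ge2$ and $\Omega=[0,\frac12]^d$. The source density is any $f\in L^1(\Omega)$ with $f\ge0$. The target density is
$$g=e^{-V}\mathbf 1_\Sigma ,$$
where $\Sigma\subset\Omega$ is a convex body and $V\in C^2(\mathbb R^d)$ is convex. Both densities have mean $1$ over $\Omega$. We use two configurations.

- **(A) Cube target.** Here $\Sigma=\Omega$, and we put $\Omega'=\emptyset$. The setting of [VOT] is $V=0$.
- **(B) General target.** Here $\Sigma$ is arbitrary, $f$ vanishes outside $[\frac16,\frac13]^d$, and we put $\Omega'=[\frac18,\frac38]^d$.

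Translating or dilating either measure preserves optimality. Configuration (B) therefore covers all compactly supported source densities and all convex bodies.

By Brenier's theorem, the OT map is $\nabla u$ for a function $u(x)=\max_{y\in\Sigma}(x\cdot y-w(y))$. In particular $\nabla u\in\Sigma$ wherever it exists. By McCann (1997, Theorem 4.4), the Alexandrov Hessian satisfies
$$g(\nabla u)\det D^2u=f\qquad\text{a.e. on }\{f>0\}.\tag{1}$$

**Extension by Mirror Reflection.** As in [VOT], let $\mathcal G$ be the group generated by the reflections in the faces of $\Omega$. The torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ consists of the $2^d$ copies $\sigma\Omega$, where $\sigma=\mathrm{diag}(\pm1)$. We extend $f$, $g$ and $\psi_*=u-|x|^2/2$ from $\Omega$ by $\mathcal G$-invariance, so that $f$ and $g$ have mass $1$ on $\mathbb T^d$.

From now on $u=|x|^2/2+\psi_*$ on all of $\mathbb R^d$. This function is convex. Indeed, $|x-\tau y|\ge|x-y|$ for $x,y\in\Omega$ and $\tau\in\mathcal G$, so
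$$\psi_*(x)=\max_{y\in\Sigma,\ \tau\in\mathcal G}\big(\tfrac12|y|^2-w(y)-\tfrac12|x-\tau y|^2\big).$$

**Square Root Form of the Monge-Ampère Equation.** For a smooth solution, put
$$\xi=\nabla\psi_*,\qquad F=I+D^2\psi_*,\qquad P=g(\nabla u)\operatorname{cof}F,\qquad b=\operatorname{div}P .$$
Since cofactor matrices of gradients are divergence free, on $\Omega$ we have
$$FP=fI,\qquad b=-f\,\nabla V(x+\xi).\tag{2}$$
The relations (2) are pointwise. The differential relations among $\xi,F,P,b$ are linear with constant coefficients.

For every symmetric matrix $Z$, the formulas
$$F=\tfrac12\big(\sqrt{Z^2+4fI}+Z\big),\qquad P=\tfrac12\big(\sqrt{Z^2+4fI}-Z\big)\tag{3}$$
give $F,P\succeq0$ with $FP=fI$ and $F-P=Z$. Thus, in the variable $Z$, there is no convexity constraint to maintain.

For $d=2$ and $g=1$, adding the two formulas in (3) gives $\Delta u=\sqrt{(u_{11}-u_{22})^2+4u_{12}^2+4f}$. This is equivalent to the identity behind the planar fixed point methods, and (3) is its form in arbitrary dimension.

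## 3 COMPUTATIONAL ALGORITHM

All proofs are given in Appendix B.

### 3.1 The Square Root Iteration

**Tessellation.** Let $1/h$ be an even integer. Divide $\mathbb T^d$ into cells of side $h$, whose centers $h(\mathbb Z+\frac12)^d$ form the grid, and let $f_h$ denote the cell averages of $f$. Grid fields take values in $\mathbb R^d\times\mathrm{Sym}_d$. Matrices carry the Frobenius product, and $\|W\|_h^2=h^d\sum_x|W(x)|^2$.

**Pointwise Step.** A state $W=(z,Z)$ is split as $W=X-Y$, with $X=(\xi,F)$ and $Y=(b,P)$. The matrices are given by (3) with $f_h$ in place of $f$.

For a grid point $x\in\Omega$, let $\Sigma_x=\Sigma$ if $x\in\Omega'$, and $\Sigma_x=[-1,1]^d$ otherwise. Set
$$y=\operatorname*{argmin}_{y\in\Sigma_x}\Big(f_h(x)V(y)+\tfrac12|y-x-z|^2\Big),\qquad \xi=y-x,\qquad b=\xi-z.\tag{4}$$
For $x\in\sigma\Omega$, use $\sigma\Sigma_{\sigma x}$ and $V\circ\sigma$ instead. For a uniform target, (4) is a nearest point projection.

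**FFT Step.** Let $\mathcal T_h$ be the space of real trigonometric polynomials with mean zero and frequencies $|k_i|<1/(2h)$. Write $J\psi=(\nabla\psi,I+D^2\psi)$. If $X+Y=(a,G)$, then the minimizer $\psi\in\mathcal T_h$ of $\|J\psi-X-Y\|_h$ has Fourier coefficients
$$\hat\psi(k)=-\frac{\sqrt{-1}\,\kappa\cdot\hat a(k)+\kappa^{T}\hat G(k)\kappa}{|\kappa|^2+|\kappa|^4},\qquad\kappa=2\pi k.\tag{5}$$
This is one solve of the constant coefficient operator $\Delta^2-\Delta$.

**Clipping.** The map $\mathcal C_R$ projects $z$ onto the ball of radius $R$ and clips the eigenvalues of $Z$ to $[-R,R]$. It is the nearest point projection onto a closed convex set, whose elements we call *clipped*.

**Algorithm 1: SQRT-OT**

**Input:** $f,V,\Sigma$, the mesh size $h$, an integer $N\ge1$, and a level $R$, by default $R=\min(N,1/h)^{1/5}$.

1. Set $W_0=0$.
2. For $n=0,\dots,2N-1$:
   - split $W_n=X_n-Y_n$ by (3) and (4);
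   - compute $\psi_n$ from $X_n+Y_n$ by (5);
   - set $W_{n+1}=\mathcal C_R(J\psi_n-Y_n)$.
3. Set $\Psi=\Phi*\frac1N\sum_{n=N}^{2N-1}\psi_n$, where $\Phi$ is the Fejér kernel with $\hat\Phi(k)=\prod_i(1-2h|k_i|)_+$.

**Output:** $\Psi$, and the map $T_{h,N}$ sending $x\in\Omega$ to the point of $\Sigma$ nearest to $x+\nabla\Psi(x)$.

An iteration costs $O(h^{-d}\log(1/h))$ operations. Here each pointwise problem (3) or (4), which has fixed size, counts as one exact operation.

### 3.2 Convergence Theorems

**Theorem 1 (main).** *Let $f$ and $g$ be as in Section 2, in either configuration. Run Algorithm 1 with the default $R$. Then*
$$\int_\Omega|T_{h,N}-\nabla u|^2f\,dx\longrightarrow0\qquad\text{as }\min(N,1/h)\to\infty .$$
*Suppose in addition that $\|f(\cdot+t)-f\|_{L^1(\mathbb T^d)}=O(|t|^s)$ for some $s\in(0,1)$, as holds for every $f$ of bounded variation. Then the integral is at most $C(N^{-\lambda}+h^{\lambda})$, where $\lambda=\lambda(d,s)>0$ and $C$ is independent of $h$ and $N$.*

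**Theorem 2 (fast convergence).** *Consider configuration (A) with $0<m\le f\le M$.*

*(a) Let $f\in C^\alpha(\Omega)$ with $0<\alpha<\frac12$. There are $R_0,C,c>0$, independent of $h$ and $N$, such that for every $R\ge R_0$,*
$$\|J\Psi-J\psi_*\|_{L^2}\le C(1-cR^{-4})^N+CR^4h^\alpha .$$

*(b) Let $f=\sum_i a_i\mathbf 1_{Q_i}$ be a finite sum, with $Q_i\subset\Omega$ convex and $a_i\ge0$ Lipschitz. For every $\varepsilon\in(0,\frac12)$, the choice $N=\lceil h^{-\varepsilon}\rceil$ with the default $R$ gives*
$$\|J\Psi-J\psi_*\|_{L^2}\le C_\varepsilon h^{1/2-\varepsilon},$$
*with $C_\varepsilon$ independent of $h$.*

The left-hand sides measure the error in both the map and its Jacobian matrix.

## 4 APPLICATIONS

**Regular Densities.** In the setting of [VOT], fix $R\ge R_0$ in Theorem 2(a). Then $O(\log(1/h))$ iterations reach the error $O(h^\alpha)$. If $R_0$ is unknown, the choice $R=\log(1/h)$ works for all small $h$ and loses only logarithmic factors.

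**Voxel Images and the Volumetric Magnifier.** Theorem 2(b) covers every positive density that is constant on the cells of a fixed voxel or tetrahedral partition. It also covers a magnifier with a sharp edge, $f\propto1+a\mathbf 1_Q$, for any convex region $Q$ and any $a>0$. No smallness of the jumps is required. The total work is $O(h^{-d-\varepsilon}\log(1/h))$.

**Volume Preserving Parameterization.** Take $f$ uniform on a bounded solid of finite perimeter and arbitrary topology, and $g$ uniform on a ball. Theorem 1 gives convergence with an algebraic error bound, without meshing the solid or the ball.

## 5 CONCLUSION

Constant coefficient solves and pointwise operations suffice to compute the Brenier map from an arbitrary density to a convex target, in any dimension. On the cube, the same iteration is linearly convergent for positive Hölder data and needs almost linear work for positive voxel data. Targets that are not log-concave remain open for this approach.

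## REFERENCES

[VOT] Anonymous. Volumetric optimal transportation by fast Fourier transform. Manuscript.

J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge-Kantorovich mass transfer problem. *Numer. Math.*, 84, 2000.

J.-D. Benamou and V. Duval. Minimal convex extensions and finite difference discretisation of the quadratic Monge-Kantorovich problem. *European J. Appl. Math.*, 30, 2019.

J.-D. Benamou, B. Froese, and A. Oberman. Two numerical methods for the elliptic Monge-Ampère equation. *ESAIM: M2AN*, 44, 2010.

R. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge-Ampère equations. *Numer. Math.*, 145, 2020.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge-Ampère equation. *Ann. of Math.*, 131, 1990.

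T. Collins and F. Tong. Boundary regularity of optimal transport maps on convex domains. arXiv:2507.05395, 2025.

D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris*, 329, 1999.

D. Eyre and G. Milton. A fast numerical scheme for computing the response of composites using grid refinement. *Eur. Phys. J. Appl. Phys.*, 6, 1999.

C. Gutiérrez. *The Monge-Ampère Equation*. Birkhäuser, 2001.

M. Jacobs and F. Léger. A fast approach to optimal transport: the back-and-forth method. *Numer. Math.*, 146, 2020.

B. Kirchheim and J. Kristensen. Differentiability of convex envelopes. *C. R. Acad. Sci. Paris*, 333, 2001.

R. Köhle, K. Menting, K. Mitra, and J. ten Thije Boonkkamp. Robust and fast iterative method for the elliptic Monge-Ampère equation. arXiv:2509.00794, 2025.

S. Kruzhkov. First order quasilinear equations in several independent variables. *Math. USSR Sb.*, 10, 1970.

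N. Lei and X. Gu. FFT-OT: A fast algorithm for optimal transportation. *ICCV*, 2021.

M. Lindsey and Y. Rubinstein. Optimal transport via a Monge-Ampère optimization problem. *SIAM J. Math. Anal.*, 49, 2017.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16, 1979.

R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128, 1997.

D. Mesa, J. Tantiongloc, M. Mendoza, S. Kim, and T. Coleman. A distributed framework for the construction of transport maps. *Neural Comput.*, 31, 2019.

A. Peruso and M. Sorella. Convergence of a least-squares splitting method for the Monge-Ampère equation. arXiv:2602.02118, 2026.

L.-P. Saumier, M. Agueh, and B. Khouider. An efficient numerical algorithm for the $L^2$ optimal transport problem with periodic densities. *IMA J. Appl. Math.*, 80, 2015.

X.-J. Wang. Some counterexamples to the regularity of Monge-Ampère equations. *Proc. Amer. Math. Soc.*, 123, 1995.

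H. Zhang and Y. Zhang. Flux-matched Poisson iteration for generated Jacobian equations: local convergence and spectral Galerkin approximation. arXiv:2611.06153, 2026.

## A RELATED WORK

The first group of methods, and the closest, solves a constant coefficient equation in each step. It includes Benamou et al. (2010), Lei & Gu (2021) and [VOT]. Köhle et al. (2025) prove contraction for such a scheme under a convexity assumption along the iteration. Peruso & Sorella (2026) prove local convergence of a splitting method on $\mathbb T^2$. Zhang & Zhang (2026) prove local convergence near a smooth solution, including after spectral discretization. To our knowledge, Theorem 1 is the first unconditional convergence theorem for an OT solver in this group. It concerns Algorithm 1 and makes no claim about these other iterations.

The second group uses the FFT in other ways and allows more general targets. Saumier et al. (2015) analyze a damped Newton method for regular densities, with a variable coefficient solve in each step. Jacobs & Léger (2020) combine Poisson solves with Legendre transforms. Sinkhorn iterations can be run by FFT, but the iteration bounds grow as the regularization vanishes (Berman, 2020). The method of Benamou & Brenier (2000) works in one more dimension.

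The third group consists of convergent discretizations that are not solved by FFT. Examples are the monotone scheme of Benamou & Duval (2019) and the convex program of Lindsey & Rubinstein (2017).

We use the following known ideas. Before clipping and averaging, Algorithm 1 is the splitting of Lions & Mercier (1979) for the functional $\int f\,(V(\nabla u)-\log\det D^2u)$, whose convexity goes back to McCann (1997). Formula (3) is the usual proximal map of $-\log\det$. Mesa et al. (2019) apply a related splitting to polynomial transport maps. Alternating pointwise and Fourier steps is standard for composite materials (Eyre & Milton, 1999).

Lemma 5 combines the regularity of convex envelopes (Kirchheim & Kristensen, 2001) with the Alexandrov contact set argument. Section B.3 doubles variables in the manner of Kruzhkov (1970). Section B.5 uses the monotonicity computation and blow-up strategy of Collins & Tong (2025), to which we add an estimate for interior jumps. Some structure of the jumps is needed there, by the examples of Wang (1995).

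## B APPENDIX THEORY

Constants $C,c>0$ may depend on $d,f,V,\Sigma$, but never on $h,N,R,K,L$. Integrals are over $\mathbb T^d$ unless stated otherwise. Grid sums integrate exactly any product of two polynomials from $\mathcal T_h+\mathbb R$.

### B.1 Two Identities

**Lemma 3.** *Let $F,P,F',P'\succeq0$ satisfy $FP=\rho I$ and $F'P'=\rho'I$. Then*
$$\langle F-F',P-P'\rangle=d(\sqrt\rho-\sqrt{\rho'})^2-\mathcal D\tag{6}$$
*with $\mathcal D\ge0$, and*
$$|\langle F-F',P'\rangle|\le\mathcal D+(d\mathcal D)^{1/2}(\rho\rho')^{1/4}+d|\rho-\rho'|.\tag{7}$$
*If $\rho,\rho'>0$, then*
$$\mathcal D\ge\frac{|\sqrt{\rho'}F-\sqrt\rho F'|^2}{|F|\,|F'|}.\tag{8}$$
*If $\rho=\rho'\ge m>0$, and $Z=F-P$ and $Z'=F'-P'$ have spectra in $[-R,R]$, then*
$$\mathcal D\ge\frac{m}{R^2+4m}|Z-Z'|^2.\tag{9}$$

*Proof.* The matrices $F,P$ commute. Let $e_i$ be a common orthonormal eigenbasis, with eigenvalues $\lambda_i,\mu_i$, and use primes for the other pair. Put
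$$w_{ij}=(e_i\cdot e'_j)^2,\qquad p_{ij}=\sqrt{\lambda_i\mu'_j},\qquad q_{ij}=\sqrt{\lambda'_j\mu_i}.$$
The matrix $(w_{ij})$ is doubly stochastic, and $p_{ij}q_{ij}=\sqrt{\rho\rho'}$. Expanding the product gives (6) with $\mathcal D=\sum w_{ij}(p_{ij}-q_{ij})^2$.

Next,
$$\langle F-F',P'\rangle=\sum w_{ij}\,p_{ij}(p_{ij}-q_{ij})+d(\sqrt{\rho\rho'}-\rho').$$
The inequality $p\le|p-q|+\sqrt{pq}$ and Cauchy-Schwarz give (7). Inequality (8) follows from $(p_{ij}-q_{ij})^2=(\sqrt{\rho'}\lambda_i-\sqrt\rho\lambda'_j)^2/(\lambda_i\lambda'_j)$.

For (9), let $z_i=\lambda_i-\mu_i$ and $G(z)=\sqrt{z^2+4\rho}$. Then
$$4\mathcal D=\sum w_{ij}\big[(z_i-z_j')^2-(G(z_i)-G(z'_j))^2\big],$$
and $(G')^2\le R^2/(R^2+4m)$ on $[-R,R]$. ∎

Let $\Pi$ be the orthogonal projection of grid fields onto $\{(\nabla\psi,D^2\psi):\psi\in\mathcal T_h\}$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. For any pair $(X,Y)$ of grid fields, let $\psi$ be given by (5), and set
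$$W=X-Y,\qquad r=J\psi-X,\qquad W^+=J\psi-Y=W+r.$$

**Lemma 4.** *For two pairs, write $[\![\cdot]\!]$ for the difference of corresponding quantities. Then $[\![r]\!]=\Pi[\![Y]\!]-\Pi^\perp[\![X]\!]$, and*
$$\|[\![W^+]\!]\|_h^2+\|[\![r]\!]\|_h^2=\|[\![W]\!]\|_h^2+2\langle[\![X]\!],[\![Y]\!]\rangle_h .\tag{10}$$

*Proof.* We have $[\![J\psi]\!]=\Pi([\![X]\!]+[\![Y]\!])$. This gives the formula for $[\![r]\!]$, and also $[\![W^+]\!]=\Pi[\![X]\!]-\Pi^\perp[\![Y]\!]$. Both sides of (10) therefore equal $\|[\![X]\!]\|_h^2+\|[\![Y]\!]\|_h^2$. ∎

We will use the following consequence of exact quadrature. Suppose that $X'=J\psi'$ and $Y'=(\operatorname{div}P',P')$ belong to $L^2(\mathbb T^d)$. Then $\Phi*X'\in J\mathcal T_h$, and integration by parts gives $\Pi(\Phi*Y')=0$. Hence
$$\text{the pair }(\Phi*X',\Phi*Y')\text{ has }r=0.\tag{11}$$

### B.2 Truncation of the Brenier Potential

**Lemma 5.** *For each $K\ge2$ there is a function $v=|x|^2/2+\psi_v$, with $\psi_v$ invariant under $\mathcal G$, such that:*

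1. *$0\preceq D^2v\preceq KI$;*
2. *the set $A=\{u=v\}$ satisfies $|\mathbb T^d\setminus A|\le d/K$, and the gradients and Hessians of $u$ and $v$ agree a.e. on $A$;*
3. *$\nabla v(\Omega)\subset\Omega$, and $\nabla v(x)\in\Sigma$ if $x\in\Omega$ and $\operatorname{dist}(x,\partial\Omega)>C/K$.*

*Proof.* Let $\bar w$ be the convex envelope of $w=K|x|^2/2-u$, and put $v=K|x|^2/2-\bar w\ge u$. The function $w$ is continuous and superlinear. Hence every $x$ is a convex combination $\sum t_ix_i$ of points $x_i\in A$, with $t_i>0$ and $\bar w(x)=\sum t_iw(x_i)$. By convexity of $u$,
$$0\le\bar w(x+e)+\bar w(x-e)-2\bar w(x)\le\sum t_i\big[w(x_i+e)+w(x_i-e)-2w(x_i)\big]\le K|e|^2 .$$
This proves the first claim.

For $\tau\in\mathcal G$ the function $w\circ\tau-w$ is affine, so $\psi_v$ is invariant. Thus $\partial_iv$ increases from $0$ to $\frac12$ as the $i$-th coordinate does, which gives $\nabla v(\Omega)\subset\Omega$.

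On $A$, the convex function $u$ is touched from above by $v\in C^1$, so $\nabla u$ exists and equals $\nabla v$. The Hessians agree at those density points of $A$ where both exist.

The tangent plane of $\bar w$ at $x$ is also tangent at each $x_i$, so $\nabla\bar w(x_i)=\nabla\bar w(x)$. Consequently the map
$$\frac{\nabla\bar w}{K-1}=\mathrm{id}-\frac{\nabla\psi_v}{K-1}$$
sends $A$ onto the torus. Its Lipschitz constant is at most $K/(K-1)$, so $|A|\ge(1-1/K)^d\ge1-d/K$.

Since $\nabla\psi_v$ is bounded, the same equality gives $|x_i-x|\le C/K$. It also gives $\nabla v(x)=\sum t_i\nabla u(x_i)$. This point lies in $\Sigma$ when all the $x_i$ are interior to $\Omega$. ∎

For Lipschitz $\varphi$ on the torus we have
$$\int\varphi(\nabla v)\det D^2v=\int\varphi,\qquad\operatorname{div}\big(\varphi(\nabla v)\operatorname{cof}D^2v\big)=\det D^2v\ \nabla\varphi(\nabla v).\tag{12}$$
The first identity is the area formula, since almost every point has exactly one preimage under $\nabla v$. It holds for all bounded Borel $\varphi$. The second is the Piola identity, obtained by smoothing $v$ and $\varphi$. The passage to the limit in $\varphi$ is justified by the first identity, which shows that $\det D^2v=0$ a.e. on preimages of null sets.

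### B.3 Comparison of the Grid with the Continuum

Define the probability measure
$$\gamma(dx,dx')=h^d\sum_{p\in\text{grid}}\delta_p(dx)\,\Phi(p-x')\,dx' .$$
Its marginals are the uniform measure on the grid and Lebesgue measure. For $t\in[-\frac12,\frac12]^d$ we have $0\le\Phi(t)\le C\Phi^+(t)$, where $\Phi^+(t)=\prod_ih/(h+|t_i|)^2$. Summing the tails of $\Phi^+$ gives
$$\int|x-x'|\,d\gamma+\gamma\{x,x'\text{ lie in different copies of }\Omega\}\le Ch\log(1/h).\tag{13}$$

For $B\in L^p(\mathbb T^d)$, put
$$[B]_p^p=\int\Phi^+(t)\,\|B(\cdot+t)-B\|_p^p\,dt,$$
and let $B_h$ denote the cell averages of $B$. The function $\Phi^+$ changes by a bounded factor over a cell. Hence Jensen's inequality gives
$$\int|B_h(x)-B(x')|^p\,d\gamma+\|\Phi*B-B\|_p^p\le C[B]_p^p.\tag{14}$$
We always have $[B]_p\to0$ as $h\to0$. If $\|B(\cdot+t)-B\|_p^p=O(|t|^s)$ with $s<1$, then $[B]_p^p=O(h^s)$.

**The Test Pair.** Put
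$$\omega(K)=\frac1K+\sup_{|E|\le d/K}\int_Ef,\qquad\delta=\omega(K)^{1/2}.$$
Then $\omega(K)\to0$ as $K\to\infty$.

In configuration (A), let $\chi=1$. In configuration (B), let $\chi(y)=\min(1,\operatorname{dist}(y,\mathbb R^d\setminus\Sigma)/\delta)$ on $\Omega$, extended by reflection. In both cases $\chi$ is concave on $\Sigma$, the function $\chi g$ is Lipschitz, and $\int_{\{\chi<1\}}g\le C\delta$.

With $v$ from Lemma 5, define
$$X'=(\xi',F')=J\psi_v,\qquad P'=(\chi g)(\nabla v)\operatorname{cof}F',\qquad Y'=(b',P')=(\operatorname{div}P',P'),$$
$$f_v=g(\nabla v)\det F',\qquad f'=\chi(\nabla v)f_v,\qquad\beta=f_v\,\nabla\chi(\nabla v).$$
Then $F'P'=f'I$. By (12), $b'=-f'\nabla V(\nabla v)+\beta$ on $\Omega$.

The function $f_v$ has mass $1$, and by (1) it equals $f$ a.e. on $A\cap\{f>0\}$. Together with (14), this gives
$$\|f_v-f\|_1\le2\delta^2,\qquad\int|f_h(x)-f'(x')|\,d\gamma\le C(\delta+[f]_1).\tag{15}$$

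The fields $X',Y',\beta$ and $f_v/\delta$ are bounded by $CK^{d+1/2}$. We can therefore fix $K_0$ so that, whenever
$$K_0\le K\le R^{1/(d+1)},\tag{16}$$
the field $X'-Y'$ is clipped and $\nabla v(x)\in\Sigma_x$ at all grid points $x\in\Omega$.

Let $\mathcal D_n(x,x')$ be the quantity in Lemma 3 for $(F_n,P_n)(x)$ and $(F',P')(x')$. Put
$$\mathcal N_n(x,x')=|\beta(x')\cdot(\xi_n(x)-\xi'(x'))|,\qquad r_n=J\psi_n-X_n .$$

**Proposition 6.** *Under (16), with $E_K=\omega(K)^{1/2}+[f]_1+R^2\sqrt h+R^2/N$,*
$$\frac1N\sum_{n=N}^{2N-1}\Big(\|r_n\|_h^2+\int(\mathcal D_n+\mathcal N_n)\,d\gamma\Big)\le CE_K .$$

*Proof.* Let $\tilde X=\Phi*X'$, $\tilde Y=\Phi*Y'$ and $\tilde W=\tilde X-\tilde Y$. The state $\tilde W$ is clipped because $\Phi\ge0$.

Integration by parts shows that $\langle\tilde X,\tilde Y\rangle_h$ and $\int\langle X',Y'\rangle$ both equal $\int\operatorname{tr}P'$. Expanding the products therefore gives the exact identity
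$$\langle X_n-\tilde X,Y_n-\tilde Y\rangle_h=\int\langle X_n(x)-X'(x'),\,Y_n(x)-Y'(x')\rangle\,d\gamma.\tag{17}$$
By (6), the matrix part of the integrand is at most $d|f_h-f'|-\mathcal D_n$.

We claim that the vector part satisfies
$$\int\big[(\xi_n-\xi')\cdot(b_n-b')+\mathcal N_n\big]\,d\gamma\le C\big(\delta+[f]_1+R^2\sqrt h\big).\tag{18}$$
Note that $|\xi_n|\le C$ and $|b_n|\le CR$. By (13), pairs in different copies of $\Omega$ contribute at most $CR\sqrt h$. The copies are treated alike, so consider $x,x'\in\Omega$.

Put $y=x+\xi_n(x)$ and $y'=\nabla v(x')$. Replacing $\xi_n-\xi'$ by $y-y'$ in (18) costs at most $CR\sqrt h$, again by (13). The optimality condition in (4) reads $b_n=-f_h\nabla V(y)-\nu$, where $\nu$ lies in the normal cone of $\Sigma_x$ at $y$. With $t=\beta\cdot(y-y')$, the integrand becomes
$$-f_h\,(y-y')\cdot(\nabla V(y)-\nabla V(y'))+(f'-f_h)(y-y')\cdot\nabla V(y')+(y'-y)\cdot\nu+2(-t)_+ .$$

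The first term is nonpositive. The second is controlled by (15).

Since $\nabla v(x)\in\Sigma_x$, the third term is at most
$$(y'-\nabla v(x))\cdot\nu\le CK|x-x'|\,(R+f_h(x)).$$
Given $x$, the difference $x-x'$ has density $\Phi$. The integral of this term is therefore at most $CR^2\sqrt h$.

The last term vanishes in configuration (A). In configuration (B) there are three cases.

- If $x\in\Omega'$, then $y\in\Sigma$. Concavity of $\chi$ gives $(-t)_+\le f_v\mathbf 1_{\{\chi(y')<1\}}$, whose integral is at most $C\delta$ by (12).
- If $x\notin\Omega'$ and $f(x')=0$, use $|t|\le Cf_v/\delta$. By (15) the integral is at most $C\delta$.
- If $x\notin\Omega'$ and $f(x')>0$, then $|x-x'|\ge1/24$ and $|t|\le CR$. By (13) the integral is at most $CR\sqrt h$.

This proves (18).

Clipping does not increase the distance to $\tilde W$. Hence (10), (11), (15), (17) and (18) give
$$\|W_{n+1}-\tilde W\|_h^2+\|r_n\|_h^2+2\int(\mathcal D_n+\mathcal N_n)\,d\gamma\le\|W_n-\tilde W\|_h^2+C\big(\delta+[f]_1+R^2\sqrt h\big).$$
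Sum over $N\le n<2N$ and use $\|W_N-\tilde W\|_h^2\le CR^2$. ∎

### B.4 Proof of the Main Theorem

Let $K_1=R^{1/(d+1)}$. Since the error is bounded, we may assume $K_1\ge K_0$. With the default $R$ we have $R^2\sqrt h+R^2/N\le2R^{-1/2}$, so every $E_K$ is bounded.

We apply Proposition 6 at two levels. The level $K_1$ controls the residuals $r_n$. A level $K\in[K_0,K_1]$ supplies the test pair.

Let $e=\Psi-\psi_v$, normalized to have mean zero, and let $U=\chi(\nabla v)\operatorname{cof}D^2v$. By (12), with $V|_\Omega$ extended by reflection,
$$\operatorname{div}(U\nabla e)=\exp(V(\nabla v))\,\big(\langle P',D^2e\rangle+\beta\cdot\nabla e\big).$$
By exact quadrature,
$$(\nabla e,D^2e)(x')=\frac1N\sum_{n=N}^{2N-1}h^d\sum_x\Phi(x-x')\big(X_n(x)-X'(x')+r_n(x)\big).\tag{19}$$
Insert (19) in the preceding formula. Use (7), (15), Cauchy-Schwarz, the bound $\int\sqrt{f_hf'}\,d\gamma\le1$, and Proposition 6. The result is
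$$\|\operatorname{div}(U\nabla e)\|_1\le C\big(E_K^{1/2}+K^{d+1}E_{K_1}^{1/2}\big).\tag{20}$$
Formula (19) also gives $\|\nabla e\|_2\le C$, and hence $\|e\|_1\le C$.

Let $L\ge1$. Testing against $\max(-L,\min(e,L))$ yields
$$\int_{\{|e|<L\}}U\nabla e\cdot\nabla e\le L\,\|\operatorname{div}(U\nabla e)\|_1.\tag{21}$$
Consider the set
$$A_L=A\cap\{|e|<L\}\cap\{\Delta v\le L\}\cap\{\chi(\nabla u)=1\}.$$
Since $\int\Delta v=d$, Markov's inequality and measure preservation show that its complement has $f$-mass at most $C(\omega(L)+\omega(K)^{1/2})$. Almost everywhere on $A_L\cap\{f>0\}$ we have $\nabla e=x+\nabla\Psi-\nabla u$, and by (1),
$$U=\frac{f}{g(\nabla u)}(D^2v)^{-1}\succeq\frac{cf}{L}I .$$
Projection onto $\Sigma$ does not increase the distance to $\nabla u$, and it makes this distance bounded. Hence (20) and (21) give
$$\int_\Omega|T_{h,N}-\nabla u|^2f\le C\Big(\omega(L)+\omega(K)^{1/2}+L^2E_K^{1/2}+L^2K^{d+1}E_{K_1}^{1/2}\Big).\tag{22}$$

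As $\min(N,1/h)\to\infty$, we have $E_{K_1}\to0$ and $E_K\to\omega(K)^{1/2}$. Take the upper limit in (22), then let $K\to\infty$, and finally let $L\to\infty$. This proves convergence.

Under the translation hypothesis, mollifying $f$ at scale $t$ gives $\int_Ef\le Ct^s+C|E|t^{-d}$. Hence $\omega(K)\le CK^{-2a}$ with $a=s/(2(d+s))$. Also $[f]_1\le Ch^s$. It follows that $E_K\le CK^{-a}$ for all $K\le K_1$.

Choose $K=K_1^{a/(2d+2+a)}$ and $L=K^{a/8}$. The right side of (22) is then at most $CR^{-\lambda'}$ for some $\lambda'=\lambda'(d,s)>0$. Since $R=\min(N,1/h)^{1/5}$, Theorem 1 follows. ∎

### B.5 Regularity for Densities with Convex Pieces

Theorem 2(b) needs the following estimate.

**Proposition 7.** *Under the hypotheses of Theorem 2(b), $\psi_*\in W^{2,p}(\mathbb T^d)$ for every $p<\infty$. Moreover, for every $\varepsilon>0$, both $B=D^2u$ and $B=g(\nabla u)\operatorname{cof}D^2u$ satisfy*
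$$\|B(\cdot+t)-B\|_2\le C_\varepsilon|t|^{1/2-\varepsilon}\qquad(|t|\le1).$$

*Proof.* Mollify $f$ and $g$ on the torus. Periodic Brenier potentials between positive densities are unique up to constants, and they are smooth when the densities are smooth (Cordero-Erausquin, 1999). By compactness and uniqueness, the normalized potentials of the mollified problems converge uniformly to $u$. It thus suffices to prove the bounds for smooth $u$, uniformly in the mollification.

*Step 1: sections.* Fix a base point. After translating both densities and subtracting a constant, we may assume that it is $0$, with $u(0)=0$ and $\nabla u(0)=0$. Put $S_k=\{u<4^{-k}\}$ for $k\in\mathbb Z$. Since $|\nabla u-x|\le C$, we have $B_c\subset S_0\subset B_C$.

The determinant $\rho=\det D^2u$ lies between two positive constants. The standard properties of sections (Gutiérrez, 2001, Chapter 3) give $\vartheta<1$ and linear maps $\Lambda_k$ with
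$$c2^{-kd}\le|S_k|\le C2^{-kd},\qquad S_{k+1}\subset\vartheta S_k,\qquad B_1\subset\Lambda_k^{-1}S_k\subset B_C.\tag{23}$$
The same holds for the Legendre transform $u^*$.

*Step 2: the jumps.* We claim that
$$\int_{\{u<1\}}u^{-d/2}(x\cdot\nabla f)_+\,dx+\int_{\{u^*<1\}}(u^*)^{-d/2}(y\cdot\nabla g)_+\,dy\le C.\tag{24}$$
By (23), the first integral is at most $C\sum_{k\ge0}|S_k|^{-1}\int_{S_k}(x\cdot\nabla f)_+$. On $B_C$, the mollified $f$ is an average of translates of a sum of boundedly many terms $a\mathbf 1_Q$, with $Q$ a convex body. It suffices to treat one such term.

The derivative of $a$ contributes at most $C\sum_k\operatorname{diam}S_k\le C$. The jump contributes at most
$$C\sum_{k\ge0}\frac1{|S_k|}\int_{\partial Q\cap S_k}(-x\cdot\mathbf n)_+,$$
where $\mathbf n$ is the outer normal of $Q$.

Suppose $z\in Q\cap S_j$ with $j\ge k$. Convexity of $Q$ gives $-x\cdot\mathbf n\le-z\cdot\mathbf n$ on $\partial Q$. Each line parallel to $z$ enters $Q$ at most once. Therefore
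$$\int_{\partial Q\cap S_k}(-x\cdot\mathbf n)_+\le|z|\,\mathcal H^{d-1}(\operatorname{proj}_{z^\perp}S_k)\le d\,\vartheta^{j-k}|S_k| .$$
For the last inequality, note that $S_k$ contains the segment $[0,\vartheta^{k-j}z]$. The volume of a convex body is at least $1/d$ times the length of a chord times the area of the projection along that chord.

If $Q$ meets every $S_j$, all the terms vanish. Otherwise take the last $j$ for which $Q$ meets $S_j$ and sum the geometric series. This bounds the first integral in (24). The second is bounded in the same way, with no jumps, since $g$ is Lipschitz.

*Step 3: monotonicity.* Following Collins & Tong (2025), put
$$H=D^2u,\qquad\phi=x\cdot\nabla u,\qquad\mathcal Q=(Hx-\nabla u)\cdot H^{-1}(Hx-\nabla u).$$
Since $fH^{-1}=g(\nabla u)\operatorname{cof}H$, direct computation gives
$$\nabla\phi\cdot H^{-1}\nabla\phi=4\phi+\mathcal Q,\qquad\operatorname{div}(fH^{-1}\nabla\phi)=2df+\mathcal S,$$
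where $\mathcal S=x\cdot\nabla f+\rho\,\nabla u\cdot\nabla g(\nabla u)$. Test the second identity on $\mathbb R^d$ against $(\max(\phi,t)^{-d/2}-1)_+$, for $0<t<1$. This yields
$$\frac d2\int_{\{t<\phi<1\}}f\mathcal Q\,\phi^{-d/2-1}\le2d\,t^{-d/2}\int_{\{\phi\le t\}}f+\int_{\{\phi<1\}}\phi^{-d/2}\mathcal S_+ .$$
Now $\phi=u+u^*(\nabla u)$, and both summands are nonnegative. By (23) and (24), the right side is bounded. Letting $t\to0$ gives $\int_{\{\phi<1\}}\mathcal Q\,\phi^{-d/2-1}\le C$.

For $x\in S_k$ we have $x/\vartheta\in S_{k-1}$, so convexity gives $\phi(x)\le C4^{-k}$. Hence, for a fixed $k_0$,
$$\sum_{k\ge k_0}\delta_k\le C,\qquad\text{where }\delta_k=2^{k(d+2)}\int_{S_k}\mathcal Q.\tag{25}$$

*Step 4: almost quadratic growth.* By Cauchy-Schwarz, $(x\cdot Hx-\phi)^2\le(x\cdot Hx)\,\mathcal Q$. By the divergence theorem,
$$\int_{S_k}x\cdot Hx\le\int_{S_k}x\cdot\nabla\phi\le d\,|S_k|\sup_{S_k}\phi .$$
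Thus the rescaled function $u_k=4^ku\circ\Lambda_k$ satisfies
$$\int_{\{u_k<1\}}\big|(x\cdot\nabla)^2u_k-2\,x\cdot\nabla u_k\big|\le C\delta_k^{1/2}.\tag{26}$$

We claim that for each $\eta\in(0,1)$ there is a threshold, uniform in the base point and the mollification, such that
$$S_{k+1}\supset\tfrac{1-\eta}2S_k\tag{27}$$
whenever $\delta_k$ is below that threshold.

Suppose not. Then there are rescaled functions $v_j$ for which the integral in (26) tends to $0$, and points $x_j$ with $v_j(x_j)<1$ and $v_j(\frac{1-\eta}2x_j)\ge\frac14$. By (23), the $v_j$ are locally uniformly bounded and the $x_j$ are bounded. Pass to limits $v$ and $x_\infty$ along a subsequence.

On the convex set $\{v<1\}$ we have $(x\cdot\nabla)^2v=2\,x\cdot\nabla v$ in distributions. So $v=c_0+c_1|x|^2$ along each ray in this set, and $v(0)=0$ forces $c_0=0$. Since $v(x_\infty)\le1$, we get $v(\frac{1-\eta}2x_\infty)\le(1-\eta)^2/4$. This contradiction proves the claim.

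By (25), inclusion (27) fails for at most $C_\eta$ indices $k\ge0$. For those indices, convexity still gives $S_{k+1}\supset S_k/4$. Hence $S_k$ contains the ball of radius $c_\eta(\frac{1-\eta}2)^k$ about $0$. It follows that $0\le u(x)\le C_\varepsilon|x|^{2-\varepsilon}$ for $|x|\le1$. The base point was arbitrary and $u$ is convex, so $\nabla\psi_*$ is bounded in $C^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.

*Step 5: second derivatives.* Let $\mathcal D(x,t)$ be the quantity of Lemma 3 for $(H,\operatorname{cof}H)$ at $x$ and at $x+t$. The left side of (6) integrates to zero over the torus, because cofactors are divergence free. The bounded variation of $f$ and Step 4 give $\|\rho(\cdot+t)-\rho\|_2^2\le C|t|$. Hence
$$\int\mathcal D(x,t)\,dx\le C|t|.\tag{28}$$

By Step 4 and the divergence theorem, the mean of $|H|\le\Delta u$ over a ball of radius $r\le1$ is at most $C_\varepsilon r^{-\varepsilon}$. So $|H(x+t)|\le2C_\varepsilon r^{-\varepsilon}$ for at least half of the $t\in B_r$. If $|H(x)|\ge C'_\varepsilon r^{-\varepsilon}$ with $C'_\varepsilon$ large, then (8) gives $\mathcal D(x,t)\ge1$ for these $t$. Averaging (28) over $B_r$ yields
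$$|\{|H|\ge C'_\varepsilon r^{-\varepsilon}\}|\le Cr .$$
Since $\varepsilon$ is arbitrary, $H$ is bounded in every $L^p$.

Finally, put $\ell=|t|^{-\varepsilon/d}$. Where $|H(x)|$ and $|H(x+t)|$ are both at most $\ell$, inequality (8) and Step 4 give, for either choice of $B$,
$$|B(x+t)-B(x)|^2\le C\ell^{2d}\big(\mathcal D(x,t)+|\rho(x+t)-\rho(x)|^2+|t|\big).$$
The integral of the right side is at most $C|t|^{1-2\varepsilon}$. By the $L^p$ bounds, the remaining set contributes $O(\ell^{-k})$ for every $k$. ∎

### B.6 Convergence Rate

We now prove Theorem 2. In case (a), the reflected $f$ is in $C^\alpha$ and the reflected $g$ is Lipschitz, and both are positive. Hence $\psi_*\in C^{2,\alpha}(\mathbb T^d)$ (Caffarelli, 1990; Cordero-Erausquin, 1999). In case (b), Proposition 7 applies.

In both cases $\psi_*\in W^{2,p}$ for all $p<\infty$, and (12) holds for $u$ by the same approximation. Therefore the fields
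$$X_*=(\xi_*,F_*)=J\psi_*,\qquad Y_*=(\operatorname{div}P_*,P_*),\qquad P_*=g(\nabla u)\operatorname{cof}F_*$$
belong to $L^2$ and satisfy (2). Put $Z_*=F_*-P_*$ and $\zeta(R)=\|Z_*-\mathcal C_RZ_*\|_2$.

**Consistency.** Define a state $W^\circ=(z^\circ,Z^\circ)$ by $Z^\circ=\mathcal C_R((Z_*)_h)$ and
$$z^\circ(x)=\xi_*(x)+f_h(x)\nabla V(\nabla u(x))\qquad(x\in\Omega),$$
with the reflected formula on the other copies. This state is clipped for $R\ge R_0$, if $R_0$ is large. Its splitting $X^\circ-Y^\circ$ has $\xi^\circ=\xi_*$ and $b^\circ=-f_h\nabla V(\nabla u)$.

By (6), the map $(Z,\sqrt f)\mapsto(F,P)$ in (3) is Lipschitz. Also $\xi_*\in C^{1/2}$. Jensen's inequality, (13) and (14) then give
$$\|X^\circ-\Phi*X_*\|_h+\|Y^\circ-\Phi*Y_*\|_h+\|\Phi*X_*-X_*\|_2\le C\Theta,\tag{29}$$
where
$$\Theta=\zeta(R)+[F_*]_2+[P_*]_2+[f]_2+\sqrt{h\log(1/h)} .$$
By (11) and Lemma 4, the residual of $W^\circ$ satisfies $\|r^\circ\|_h\le C\Theta$.

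**Contraction.** Let $[\![\cdot]\!]$ denote differences between the quantities of $W_n$ and those of $W^\circ$. Convexity in (4) gives $[\![\xi]\!]\cdot[\![b]\!]\le0$. Thus (6), (9) and (10) imply
$$\|[\![W^+]\!]\|_h^2\le\|[\![W]\!]\|_h^2-cR^{-2}\big(\|[\![Z]\!]\|_h^2+\|\Pi^\perp[\![X]\!]\|_h^2\big).\tag{30}$$

It remains to control $[\![z]\!]$. Where the constraint in (4) is inactive, $|[\![z]\!]|\le C|[\![\xi]\!]|$, because $f_h\le M$ and $V\in C^2$. Where it is active, $|[\![\xi]\!]|\ge\frac12$ and $|[\![z]\!]|\le2R$. So $|[\![z]\!]|\le CR\,|[\![\xi]\!]|$ everywhere.

The Poincaré inequality $\|\nabla\psi\|_h\le\|D^2\psi\|_h$, applied to $\Pi[\![X]\!]$, gives
$$\|[\![\xi]\!]\|_h\le\|[\![F]\!]\|_h+2\|\Pi^\perp[\![X]\!]\|_h .$$
By (6), $|[\![F]\!]|\le|[\![Z]\!]|$. Hence $\|[\![W]\!]\|_h^2$ is at most $CR^2$ times the parenthesis in (30), and so
$$\|[\![W^+]\!]\|_h\le q\,\|[\![W]\!]\|_h,\qquad q=1-cR^{-4}.$$
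Since $W^\circ$ is clipped, we obtain $\|W_{n+1}-W^\circ\|_h\le q\|W_n-W^\circ\|_h+C\Theta$. As $\|W^\circ\|_h\le C$, it follows that
$$\|W_n-W^\circ\|_h\le Cq^n+CR^4\Theta .$$

**Conclusion.** We have $J\psi_n-\Phi*X_*=\Pi(X_n+Y_n-\Phi*X_*-\Phi*Y_*)$. Moreover $\|[\![X+Y]\!]\|_h\le\|[\![W]\!]\|_h$, because $\langle[\![X]\!],[\![Y]\!]\rangle_h\le0$. Average over $n$ and convolve with $\Phi$. By (29) and exact quadrature,
$$\|J\Psi-J\psi_*\|_2\le C(1-cR^{-4})^N+CR^4\Theta.\tag{31}$$

In case (a), $Z_*$ is bounded, so $\zeta(R)=0$ after enlarging $R_0$. The other terms of $\Theta$ are $O(h^\alpha)$. This proves (a).

In case (b), we may assume that $h$ is small, so that $R=N^{1/5}\ge R_0$. The first term of (31) is at most $C\exp(-cN^{1/5})$. Proposition 7 gives $\zeta(R)=O(R^{-k})$ for every $k$, and shows that the other terms of $\Theta$ are $O(h^{1/2-\varepsilon/5})$. Since $R^4\le Ch^{-4\varepsilon/5}$, the right side of (31) is $O(h^{1/2-\varepsilon})$. This proves (b). ∎
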